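\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,theorem}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[definition]{Remark:}
\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UC}{\mathcal{U}}
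\newcommand{\AC}{\mathcal{A}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the bounded and slowly growing orbits of a linear control system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\CC$ be a control set with nonempty interior, bounded or not, of a linear control system on a connected Lie group $G$, and let $\Gamma$ be the intersection of the center of $G$ with a Levi subgroup. We show that if no other $\Gamma$-translate of $\CC$ can be reached from $\CC$, then every orbit of sublinear growth, and in particular every bounded orbit, lies in a single right translate of $\overline{\CC}$. Under the Lie algebra rank condition this hypothesis is also necessary. It holds for all systems on $G$ exactly when a minimal parabolic subgroup of $G$ modulo its radical has finitely many components, and if that subgroup is connected no translation is needed. When the central subgroup of the drift is compact, we also show that each bounded orbit lies in the closure of some control set, with no rank or interior assumption.
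\end{abstract}

\section{Introduction}

A control-affine system on a connected manifold is a family of differential equations
\[
\dot x(t)=\XC(x(t))+\sum_{j=1}^m u_j(t)Y^j(x(t)),
\]
where $\XC,Y^1,\ldots,Y^m$ are smooth vector fields. The control $u$ runs over the set $\UC$ of measurable functions $\R\to\Omega$, with $\Omega\subset\R^m$ a compact convex neighborhood of the origin. Such a system is seldom controllable, and one studies instead its control sets, the maximal regions of approximate controllability. In general these regions do not account for all the bounded dynamics. For instance, a bounded orbit may leave one control set and end in another.

More can be said for a linear control system on a connected Lie group $G$, where the flow of $\XC$ consists of automorphisms and the $Y^j$ are right-invariant. The drift then determines unstable, central and stable subgroups $G^+,G^0,G^-$, which govern the reachable sets \cite{DS,ADS17}. Ayala and Da Silva proved in \cite{ADS} that if a control set $\CC$ is \emph{bounded} and has the \emph{identity in its interior}, then $\overline{\CC}$ contains every bounded orbit. Boundedness is a strong requirement: it amounts to the compactness of $G^0$ \cite{CPP}, and it forces the quotient $G/R$ by the solvable radical to be compact. The same compactness is assumed in the study of chain control sets in \cite{Chain}.

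Without compactness, the closest results known to us concern control sets rather than arbitrary orbits. On semisimple groups with finite center, and with the identity in $\inner\CC$, Ayala, Da Silva, Jouan and Zsigmond \cite{ADJZ} showed that each control set with nonempty interior is contained in a right translate of $\CC$. Recently, Da Silva \cite{DS26} extended the basic inclusions for reachable sets from the identity to any point with open reachable set, assuming that $G^0$ has finite semisimple center.

The purpose of this paper is to find how far the theorem of \cite{ADS} extends. We take any connected Lie group and any control set $\CC$ with nonempty interior, which need not be bounded or contain the identity. Let $\Gamma$ be the intersection of the center of $G$ with a Levi subgroup. The sets $\CC\lambda$, $\lambda\in\Gamma$, are control sets, and we call $\CC$ \emph{$\Gamma$-isolated} if none of them, other than $\CC$, can be reached from $\CC$. Our main result, Theorem \ref{main}, says that in this case every orbit either lies in a single right translate of $\overline{\CC}$, or escapes to infinity at least linearly in one direction of time. This follows from an exponential shadowing estimate for finite pieces of orbits. Under the Lie algebra rank condition, $\Gamma$-isolation is also necessary, already for bounded orbits.

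We then show that the hypothesis holds for all systems on $G$ if and only if a minimal parabolic subgroup of $G/R$ has finitely many components (Theorem \ref{groups}). If this subgroup is connected, as it is for solvable and for complex groups, all bounded orbits lie in $\overline{\CC}$ itself. The theorem of \cite{ADS} is a special case (Corollary \ref{connected}). Finally, for compact $G^0$ we remove the assumption on the interior altogether: every bounded orbit lies in the closure of some control set (Theorem \ref{compact}). An example shows that the two assumptions cannot be dropped together.

Section 2 contains the background and two lemmas on flows of automorphisms. Section 3 contains the main result, its consequences and the examples.

\subsection*{Notations}
Lie groups are real and finite dimensional, and $G$ is connected, with identity $e$, center $Z(G)$ and Lie algebra $\fg$. An element of $\fg$ also denotes the right-invariant vector field it defines. The identity component of a group is marked by the subscript $0$, and $C_g$ is the conjugation by $g$. We fix a Euclidean norm on $\fg$, denote by $\varrho$ the associated left-invariant Riemannian distance, and put $|g|=\varrho(e,g)$. Thus $|gh|\le|g|+|h|$ and $|\exp Y|\le|Y|$. Orbits are defined for all $t\in\R$.

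\section{Preliminaries}

We first describe the subgroups attached to the drift, then recall what is needed about control sets, and close with the two lemmas on which Section 3 rests.

\subsection{Decompositions induced by the drift}

Let $\XC$ be a {\bf linear vector field}, that is, one whose flow $\{\varphi_t\}$ consists of automorphisms of $G$. Then $(d\varphi_t)_e=\rme^{t\DC}$ for a derivation $\DC$. For $\beta\in\R$ let $\fg_\beta$ be the sum of the real generalized eigenspaces of $\DC$ for the eigenvalues with real part $\beta$. Since $[\fg_\beta,\fg_\gamma]\subset\fg_{\beta+\gamma}$, the map $\DC_h$ that multiplies $\fg_\beta$ by $\beta$ is a derivation commuting with $\DC$. Put
\[
\fg^+=\bigoplus_{\beta>0}\fg_\beta,\qquad \fg^0=\ker\DC_h,\qquad \fg^-=\bigoplus_{\beta<0}\fg_\beta,\qquad \fg^{\pm,0}=\fg^\pm\oplus\fg^0,
\]
and let $G^\pm$, $G^0$, $G^{\pm,0}=G^\pm G^0$ be the corresponding connected subgroups. We use the same superscripts for invariant subgroups and quotients. For the following facts see \cite[Proposition 2.9]{DS} and \cite[Section 2]{ADS}.

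\begin{proposition}\label{known}
These subgroups are closed and $\varphi$-invariant, $G^\pm$ are simply connected and nilpotent, and $G^-\cap G^{+,0}=G^+\cap G^{-,0}=\{e\}$. If $G$ is solvable, then $G=G^-G^0G^+$.
\end{proposition}

Let $R$ be the solvable radical, with Lie algebra $\fr$, and let $\pi:G\to\hat G=G/R$ be the projection. A fully reducible group of automorphisms of $\fg$ preserves some Levi subalgebra \cite{Mo}. We may therefore fix a $\DC_h$-invariant Levi subalgebra $\fl$, with connected subgroup $L$, and we identify $\fl$ with the Lie algebra $\hat\fg$ of $\hat G$. The derivation induced by $\DC$ on $\hat\fg$ is $\ad X$ for some $X\in\fl$. Write
\[
X=H+X_e+E
\]
for its Jordan decomposition into commuting hyperbolic, elliptic and nilpotent parts. Then $\DC_h|_{\fl}=\ad H$.

Let $\hat G=KAN$ be an Iwasawa decomposition with $H\in\fa$, the Lie algebra of $A$. Let $M$ be the centralizer of $A$ in $K$ and $Z_H$ the centralizer of $H$ in $\hat G$. The minimal parabolic subgroup $P=MAN$ has the same group of components as $M$. We use the following standard facts: $M$ contains $Z(\hat G)$, the quotient $M/Z(\hat G)$ is compact, $Z_H=M(Z_H)_0$, and multiplication embeds $\hat G^-\times Z_H\times\hat G^+$ as an open dense subset of $\hat G$ (see \cite{DKV,Kn}). They hold whatever the center is, by taking preimages from the adjoint group.

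Two further subgroups will be needed. The first is
\[
\Gamma:=Z(G)\cap L.
\]
It depends only on $G$, because Levi subgroups are conjugate. For the second, let $\{\psi_t\}$ be the flow of automorphisms of the universal cover $\tilde G$ generated by $\DC_h$, and let $G^c$ be the image in $G$ of its group of fixed points (compare \cite[Section 2.2]{DS26}). Reversing time exchanges $G^+$ and $G^-$ and leaves $G^c$ unchanged.

\begin{proposition}\label{structure}
It holds:
\begin{enumerate}
\item $G^c$ contains $G^0$ and normalizes $G^+$, $G^0$ and $G^-$. Also $\varphi_t(z)\in G^0z$ for $z\in G^c$, $t\in\R$;
\item $G^c\cap R=R^0$, and $\pi$ induces an isomorphism $G^c/G^0\simeq Z_H/(Z_H)_0$;
\item $G^-G^cG^+=\pi^{-1}(\hat G^-Z_H\hat G^+)$. In particular, this set is dense in $G$;
\item $\Gamma$ is contained in $G^c$ and fixed pointwise by $\varphi_t$, and $\Gamma G^0$ has finite index in $G^c$.
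\end{enumerate}
\end{proposition}

\begin{proof}
1. The fixed points of $\psi$ form a closed subgroup of $\tilde G$ with Lie algebra $\fg^0$, whose adjoint action commutes with $\DC_h$. The lift of $\varphi_t$ commutes with $\psi$. So it preserves this subgroup and, by continuity, each of its components.

2. The group $G^cG^+$ is a countable union of cosets of $G^{+,0}$, each of which meets $G^-$ at most once. Hence $G^-\cap G^cG^+$ is countable and $\varphi$-invariant. It therefore consists of fixed points, and it is trivial because $\varphi_t$ contracts $G^-$. Likewise $G^+\cap G^cG^-=\{e\}$. Since $R=R^-R^0R^+$, we get $G^c\cap R=R^0$. On the Levi subgroup of $\tilde G$ with Lie algebra $\fl$, and hence modulo the radical, $\psi_t$ is the conjugation by $\exp tH$. Thus $G^c$ contains the centralizer of $H$ in $L$, and $\pi(G^c)=Z_H$. As $\pi(G^0)=(Z_H)_0$, the isomorphism follows.

3. An element of the right-hand side has the form $n^-rzn^+$ with $n^\pm\in G^\pm$, $z\in G^c$ and $r=r^-r^0r^+\in R$. It equals $(n^-r^-)(r^0z)(z^{-1}r^+z\,n^+)$. The other inclusion is clear.

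4. We saw that $Z(L)\subset G^c$. The group $\Gamma$ is countable and invariant under automorphisms, so the flow fixes it pointwise. The linear semisimple group $\Ad(L)$ has finite center, so $\Gamma$ has finite index in $Z(L)$. Finally, $\pi(Z(L))=Z(\hat G)$, and $Z(\hat G)(Z_H)_0$ has finite index in $Z_H$. Now use item 2.
\end{proof}

\subsection{Linear control systems}

A {\bf linear control system (LCS)} $\Sigma_G$ is a control-affine system on $G$ with $\XC$ linear and $Y^1,\ldots,Y^m\in\fg$. Its solutions $\phi_{t,u}(g)$ satisfy
\begin{equation}\label{equiv}
\phi_{t,u}(gh)=\phi_{t,u}(g)\,\varphi_t(h).
\end{equation}
With the weak$^*$ topology, $\UC$ is compact and metrizable, and the {\bf control flow} $\Phi_t(u,g)=(\theta_tu,\phi_{t,u}(g))$, where $\theta_tu=u(\cdot+t)$, is continuous \cite[Chapter 4]{CK}. We write $\AC_t(g)=\{\phi_{t,u}(g):u\in\UC\}$ and $\AC(g)=\bigcup_{t>0}\AC_t(g)$. A set is {\bf positively} (resp. {\bf negatively}) {\bf invariant} if it is mapped into itself by all $\phi_{t,u}$ with $t\ge0$ (resp. $t\le0$).

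A {\bf control set} is a nonempty set $\CC$ that is maximal with the following two properties:
\begin{itemize}
\item[(i)] each point of $\CC$ has a positive semiorbit contained in $\CC$;
\item[(ii)] $\CC\subset\overline{\AC(g)}$ for all $g\in\CC$.
\end{itemize}
Every nonempty set with (i) and (ii) is contained in a control set. The {\bf Lie algebra rank condition (LARC)} means that the vectors $\DC^iY^j$, $i\geq 0$, generate $\fg$. Under the LARC, $\inner\CC\subset\AC(g)$ for all $g\in\CC$ \cite[Lemma 3.2.13]{CK}. We assume the LARC only where we say so. If the $Y^j$ span $\fg$, the system is locally controllable at $e$, and so $e$ is an interior point of a control set.

For a control set $\CC$ with nonempty interior and $x\in\CC$, define
\[
\CC^+:=\overline{\AC(x)},\qquad \CC^-:=\{y\in G:\ \CC^+\subset\overline{\AC(y)}\}.
\]
The next lemma is standard. We include the proof to show that no rank condition is involved.

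\begin{lemma}\label{basic}
Let $W\subset\CC$ be open and nonempty, and let $T>0$.
\begin{enumerate}
\item $\CC^+$ does not depend on $x$, and both $\CC^+$ and $\inner\CC^+$ are positively invariant. The sets $\inner\CC^+$ and $\bigcup_{t\ge T}\AC_t(x)$ are dense in $\CC^+$;
\item $y\in\CC^-$ if and only if $\AC_t(y)$ meets $W$ for some $t\ge T$. In particular, $\CC^-$ is open and negatively invariant;
\item $\CC=\CC^+\cap\CC^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, closures of reachable sets are positively invariant, and so are their interiors. Together with (ii), this shows that $\CC^+$ does not depend on $x$. For $x\in\inner\CC$ we have $\AC(x)\subset\inner\CC^+$. By (i), $\AC_T(x)$ contains a point $x'\in\CC$, and $\AC(x')$ is dense in $\CC^+$. This proves item 1.

A point of $\CC^-$ can be steered into $W$, and from there, by item 1, into $W$ again in time at least $T$. Conversely, a point that can be steered into $\CC$ lies in $\CC^-$. This proves item 2.

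The set $\CC^+\cap\CC^-$ contains $\CC$ and satisfies (ii). It satisfies (i) because, by the invariance properties, a trajectory leading from one of its points into $\CC$ does not leave it. Item 3 follows by maximality.
\end{proof}

\subsection{Some results}

The first lemma is a quantitative form of the density of $G^-G^cG^+$. It is what allows us to treat unbounded orbits.

\begin{lemma}\label{effective}
For every nonempty open set $W\subset G$ there are $c,\nu>0$ with the following property: for each $g\in G$ there exists $Y\in\fg^-$ such that
\[
g\exp Y\in WG^+G^c\qquad\mbox{and}\qquad |Y|\le c\,\rme^{\nu|g|}.
\]
\end{lemma}

\begin{proof}
Each $g$ has a lift to $\tilde G$ of the same length. So we may assume that $G$ is simply connected, and also that $W$ is bounded. Call a quantity \emph{moderate} if it is at most $c\,\rme^{\nu|g|}$, with constants independent of $g$. The norms of $g$ and $g^{-1}$ in any finite dimensional representation are moderate.

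Let $\rho$ be the adjoint representation of $G$ on the Lie algebra $\fg\oplus\R\xi$ of $G\rtimes_\psi\R$, where $[\xi,Y]=\DC_hY$. Let $\pr$ be the projection onto $\fg^+$ along $\fg^{-,0}\oplus\R\xi$, and put
\[
\Delta(h):=\det\left(\pr\circ\rho(h)|_{\fg^+}\right),
\]
with $\Delta\equiv1$ if $\fg^+=0$. As $\Delta$ is a polynomial in the entries of $\rho$, its left translates span a finite dimensional space of analytic functions. On this space $f\mapsto\sup_W|f|$ is a norm, and $G$ acts by a representation. Since $\Delta\ne0$, the reciprocal of $\sup_{w\in W}|\Delta(g^{-1}w)|$ is moderate. By Proposition \ref{structure}(3) we can then choose $w\in W$ such that
\[
h:=g^{-1}w=\exp(Y)\,p,\qquad Y\in\fg^-,\quad p\in G^cG^+,
\]
and $1/|\Delta(h)|$ is moderate. We have $g\exp Y=wp^{-1}\in WG^+G^c$, and it remains to bound $Y$.

The group $G^cG^+$ preserves the affine space $\xi+\fg^+$, so $\rho(p^{-1})\xi=\xi+U$ with $U\in\fg^+$. Hence
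\[
\rho(h)(\xi+U)=\xi+Q(Y),\qquad\mbox{where}\quad Q(Y):=\rme^{\ad Y}\xi-\xi\in\fg^-.
\]
Applying $\pr$ gives $\pr\rho(h)U=-\pr\rho(h)\xi$. By Cramer's rule $|U|$ is moderate, and hence so is $|Q(Y)|$. The component of $Q(Y)$ in $\fg_\beta$, $\beta<0$, is $-\beta Y_\beta$ plus a polynomial in the components $Y_\gamma$ with $\beta<\gamma<0$. So $Q:\fg^-\to\fg^-$ has a polynomial inverse, and $|Y|$ is moderate.
\end{proof}

The second lemma requires some notation. By the Jacobson--Morozov theorem, applied to the centralizer of $H+X_e$ in $\fl$, there are $J,F\in\fl$ commuting with $H$ and $X_e$ such that
\[
[J,E]=2E,\qquad [J,F]=-2F,\qquad [E,F]=J.
\]
If $E=0$ we take $J=F=0$. Let $\fl_i$ be the eigenspace of $\ad J$ in $\fl\cap\fg^0$ for the eigenvalue $i$, and let $B\subset G^0$ be the connected subgroup with Lie algebra
\[
\fb=\fr^0\oplus\bigoplus_{i\ge0}\fl_i .
\]
Since $H$ and $J$ are commuting hyperbolic elements, we may choose the Iwasawa decomposition with $H,J\in\fa$. Then
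\begin{equation}\label{MA}
M_0A\subset\pi(B).
\end{equation}
Put $k(\vartheta)=\exp\vartheta(E-F)$ and $\lambda_0=k(2\pi)$. Finite dimensional representations of $\mathfrak{sl}_2(\R)$ integrate to $\mathrm{SL}_2(\R)$, so $\Ad\lambda_0$ is the identity and $\lambda_0\in\Gamma$. For the reversed flow we use the triple $(-E,J,-F)$, which gives the same group $B$.

We call a $\varphi$-invariant subsemigroup $\SC\ni e$ of $G$ {\bf absorbing} if there is a neighborhood $V$ of $e$ such that
\begin{equation}\label{absorb}
\varphi_{-t}(g)\in V\SC\ \mbox{ for all large }t\quad\Longrightarrow\quad g\in\SC .
\end{equation}
The next lemma is a version of the inclusion $G^{+,0}\subset\AC(e)$ of \cite{DS,ADS17,DS26} that needs no assumption on the center. Its first step follows the induction used there for solvable subgroups.

\begin{lemma}\label{semigroup}
An absorbing semigroup $\SC$ contains $G^+$, $B$ and $\lambda_0$. It also contains $\lambda_0^jV^0$ for some $j\ge1$ and some neighborhood $V^0$ of $e$ in $G^0$. In particular, if $\SC\cap\Gamma$ is a group, then $G^{+,0}\subset\SC$.
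\end{lemma}

\begin{proof}
For $g\in G^+$ we have $\varphi_{-t}(g)\to e$, so $G^+\subset\SC$.

\emph{Step 1: $B\subset\SC$.} Let $\fb_1\subset\fb_2$ be $\DC$-invariant subalgebras, with connected subgroups $B_1$ and $B_2$. Assume that $\fb_1$ is an ideal of $\fb_2$, that $\{\rme^{t\DC}\}_{t\in\R}$ is bounded on $\fb_2/\fb_1$, and that $B_1\subset\SC$. For small $Y\in\fb_2$ we can write $\rme^{t\DC}Y\in Y_t+\fb_1$ with $Y_t\in\fb_2$ small, uniformly in $t$. Then $\varphi_t(\exp Y)\in\exp(Y_t)B_1\subset V\SC$ for all $t$, so $\exp Y\in\SC$. These elements generate $B_2$ as a semigroup, and hence $B_2\subset\SC$.

On $\fg^0/\fr^0$ the derivation $\DC$ acts as $\ad(X_e+E)$. Therefore $\fb$ and its solvable ideal $\fb'=\fr^0\oplus\bigoplus_{i>0}\fl_i$ are $\DC$-invariant. Refine the derived series of $\fb'$ to a composition series for $\DC$. Each term is an ideal in the next larger one. Each quotient is irreducible with imaginary spectrum, so $\rme^{t\DC}$ is bounded on it. On $\fb/\fb'$ the derivation acts as $\ad X_e$, which also generates a bounded group. By induction, $B\subset\SC$.

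\emph{Step 2: $k(\vartheta)\in\SC$ for $\vartheta\ge0$.} Let $B''=\exp(\R J)\exp(\R E)\subset B$. For $s,t\ge0$ and $0\le\vartheta<\pi/2$,
\[
\exp(-tE)\exp(-sF)\in\exp\Big(\frac{-s}{1+st}F\Big)B'',\qquad k(\vartheta)\in\exp(-\tan\vartheta\,F)B''.
\]
These are Gauss decompositions in $\mathrm{SL}_2(\R)$. They lift to its universal cover by continuity in the parameters, and so they hold in $G$. For $g\in G^0$, the elements $\varphi_t(g)$ and $C_{\exp tX}(g)$ of $G^0$ have the same image under $\pi$, so they differ by an element of $R^0\subset B$. Consequently
\[
\varphi_{-t}(\exp(-sF))\in\exp(-tE)\exp(-sF)B=\exp\Big(\frac{-s}{1+st}F\Big)B,
\]
which lies in $V\SC$ for large $t$. Thus $\exp(-sF)\in\SC$ for $s\ge0$. It follows that $k(\vartheta)\in\SC$ for $0\le\vartheta<\pi/2$, and then for all $\vartheta\ge0$.

\emph{Step 3.} As an $\mathfrak{sl}_2$-module, $\fl\cap\fg^0$ is generated by its highest weight vectors, so $\fb$ and $E-F$ generate $\fg^0$. Let $\Theta$ be the union of $k([-2\pi,2\pi])$ with a compact symmetric neighborhood of $e$ in $B$. Then $G^0=\bigcup_n\Theta^n$, and by Baire's theorem some $V^0=\Theta^j$ is a neighborhood of $e$ in $G^0$. By Steps 1 and 2, $\lambda_0\Theta\subset\SC$, so $\lambda_0^jV^0\subset\SC$. If $\SC\cap\Gamma$ is a group, then $V^0\subset\SC$ and hence $G^0\subset\SC$.
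\end{proof}

\section{The main result and its consequences}

In Sections 3.1 and 3.2, $\Sigma_G$ is a LCS on an arbitrary connected Lie group and $\CC$ is a control set with nonempty interior.

\subsection{The main result}

By (\ref{equiv}) and Proposition \ref{structure}(4), the translation by $\lambda\in\Gamma$ commutes with all the maps $\phi_{t,u}$. Hence $\CC\lambda$ is a control set, with $(\CC\lambda)^\pm=\CC^\pm\lambda$.

\begin{definition}
The control set $\CC$ is {\bf $\Gamma$-isolated} if, for $\lambda\in\Gamma$, the inclusion $\CC\lambda\subset\CC^+$ implies $\CC\lambda=\CC$.
\end{definition}

We study this condition through the $\varphi$-invariant semigroups
\[
\SC^\pm:=\{g\in G:\ \CC^\pm\varphi_t(g)\subset\CC^\pm\mbox{ for all }t\in\R\}.
\]

\begin{lemma}\label{Spm}
The semigroup $\SC^+$ is absorbing, and $\SC^-$ is absorbing for the reversed flow. Moreover, $\SC^-\cap\Gamma=(\SC^+\cap\Gamma)^{-1}$, and $\CC$ is $\Gamma$-isolated if and only if $\SC^+\cap\Gamma$ is a group.
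\end{lemma}

\begin{proof}
Choose a nonempty open set $W$ and a neighborhood $V$ of $e$ with $WV\subset\CC$. Suppose that $\varphi_{-t}(g)\in V\SC^+$ for $t\ge T$. For $x\in W$, $t\ge T$ and $u\in\UC$,
\[
\phi_{t,u}(x)g=\phi_{t,u}(x\varphi_{-t}(g))\in\phi_{t,u}(\CC\SC^+)\subset\CC^+.
\]
By Lemma \ref{basic}(1), $\CC^+g\subset\CC^+$. The hypothesis also holds for each $\varphi_s(g)$, with another $T$, so $g\in\SC^+$.

Suppose now that $\varphi_t(g)\in V\SC^-$ for $t\ge T$, and let $y\in\CC^-$. Take $t\ge T$ and $u$ with $\phi_{t,u}(y)\in W$. Then $\phi_{t,u}(yg)\in WV\SC^-\subset\CC^-$, so $yg\in\CC^-$. As before, $g\in\SC^-$.

Let $\lambda\in\Gamma$. Since $\overline{\AC(y\lambda)}=\overline{\AC(y)}\lambda$, the definitions of $\CC^\pm$ give
\[
\CC\lambda\subset\CC^+\iff\CC^+\lambda\subset\CC^+\iff\CC^-\lambda^{-1}\subset\CC^-,
\]
and also $\CC\lambda=\CC\iff\CC^+\lambda=\CC^+$. The remaining assertions follow.
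\end{proof}

By the inverse function theorem there are $\delta,C_1>0$ such that, whenever $\varrho(p,q)\le\delta$,
\begin{equation}\label{local}
p\exp U=q\exp U'\quad\mbox{for some }U\in\fg^{+,0},\ U'\in\fg^-\mbox{ with }|U|,|U'|\le C_1\varrho(p,q).
\end{equation}
This plays the role of the local product structure in hyperbolic dynamics. The next proposition describes the translates of $\CC$ by $G^c$. Its second item adapts an argument of \cite[Lemma 3.3]{ADJZ}, where the open cell is also used to find such translates.

\begin{proposition}\label{translates}
Let $\CC$ be $\Gamma$-isolated and let $z,z_1,z_2\in G^c$.
\begin{enumerate}
\item $\CC^+z$ and its interior are positively invariant and right $G^{+,0}$-invariant. The set $\CC^-z$ is negatively invariant and right $G^{-,0}$-invariant;
\item If $\CC^+z_1$ meets $\CC^-z_2$, then $\CC^+z_1=\CC^+z_2$ and $\CC^-z_1=\CC^-z_2$;
\item The sets $\overline{\CC}z_1$ and $\overline{\CC}z_2$ are either equal or at distance at least $\delta$.
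\end{enumerate}
\end{proposition}

\begin{proof}
1. By Lemmas \ref{semigroup} and \ref{Spm}, $\CC^\pm G^{\pm,0}=\CC^\pm$. The assertions follow from (\ref{equiv}) and Proposition \ref{structure}(1).

2. We first observe that
\begin{equation}\label{group}
z\in G^c,\quad\CC^\pm z\subset\CC^\pm\quad\Longrightarrow\quad\CC^\pm z=\CC^\pm.
\end{equation}
Indeed, by Proposition \ref{structure}(4), $z^n\in G^0\lambda$ for some $n\ge1$ and $\lambda\in\Gamma$. Then $\CC^\pm\lambda=\CC^\pm z^n\subset\CC^\pm z\subset\CC^\pm$, and equality holds because $\SC^\pm\cap\Gamma$ is a group.

Now put $z=z_1z_2^{-1}$. The closed, positively invariant set $\CC^+z$ contains a point $y\in\CC^-$, so $\CC^+\subset\overline{\AC(y)}\subset\CC^+z$. The open set $\CC^-z^{-1}$ meets $\CC^+$, so it meets $\AC(y)$ for every $y\in\CC^-$. By negative invariance, $\CC^-\subset\CC^-z^{-1}$. By (\ref{group}) both inclusions are equalities.

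3. If $p\in\CC z_1$ and $q\in\CC z_2$ satisfy $\varrho(p,q)\le\delta$, then the point in (\ref{local}) lies in $\CC^+z_1\cap\CC^-z_2$. By item 2, $\CC z_1=\CC z_2$.
\end{proof}

We are now ready for the main theorem. Fix any $\mu>0$ smaller than $|\mathrm{Re}\,\alpha|$ for all eigenvalues $\alpha$ of $\DC$ with nonzero real part.

\begin{theorem}\label{main}
Let $\CC$ be a control set with nonempty interior of a LCS on a connected Lie group. If $\CC$ is $\Gamma$-isolated, there is $\sigma>0$ such that every orbit $g(t)=\phi_{t,u}(g(0))$ has the following properties.
\begin{enumerate}
\item Let $a,b\in\R$ be such that $a':=a+\sigma(1+|g(a)|)$ and $b':=b-\sigma(1+|g(b)|)$ satisfy $a'\le b'$. Then there are $z\in G^c$ and an orbit $h(t)$ with the same control $u$ such that, for all $t\in[a',b']$,
\[
h(t)\in(\inner\CC)z\qquad\mbox{and}\qquad\varrho(g(t),h(t))\le\rme^{-\mu\min\{t-a',\,b'-t\}}.
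\]
\item If
\begin{equation}\label{slow}
\liminf_{t\to-\infty}\frac{|g(t)|}{|t|}<\frac1\sigma\qquad\mbox{and}\qquad\liminf_{t\to+\infty}\frac{|g(t)|}{t}<\frac1\sigma,
\end{equation}
and in particular if the orbit is bounded, then the whole orbit is contained in one of the sets $\overline{\CC}z$, $z\in G^c$.
\end{enumerate}
Conversely, if the LARC holds and each bounded orbit is contained in some right translate of $\overline{\CC}$, then $\CC$ is $\Gamma$-isolated.
\end{theorem}

\begin{proof}
1. Take $\mu'>\mu$ with the same property as $\mu$. There is $C_0\ge1$ such that, for $t\ge0$,
\[
\|\rme^{t\DC}|_{\fg^-}\|\le C_0\rme^{-\mu't},\qquad\|\rme^{-t\DC}|_{\fg^+}\|\le C_0\rme^{-\mu't},\qquad\|\rme^{-t\DC}|_{\fg^{+,0}}\|\le C_0\rme^{(\mu'-\mu)t}.
\]
Choose $\varepsilon>0$ with $2C_0\varepsilon\le\delta$ and $(C_0+2C_0^2C_1)\varepsilon\le1$. Let $c,\nu$ be constants for which Lemma \ref{effective} holds with $W=\inner\CC$, both for $\varphi$ and for the reversed flow. Choose $\sigma$ with $\mu'\sigma\ge\nu$ and $C_0c\,\rme^{-\mu'\sigma}\le\varepsilon$.

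By Lemma \ref{effective} and Proposition \ref{translates}(1), there are $z_1\in G^c$ and $Y\in\fg^-$ with $|Y|\le c\,\rme^{\nu|g(a)|}$ and $g(a)\exp Y\in(\inner\CC^+)z_1$. Follow this point with the control $u$ from time $a$ to time $a'$. With $Y_1=\rme^{(a'-a)\DC}Y$ we obtain
\[
g(a')\exp Y_1\in(\inner\CC^+)z_1,\qquad Y_1\in\fg^-,\quad|Y_1|\le\varepsilon.
\]
In the same way, going backwards from time $b$, we find $z_2\in G^c$ with
\[
g(b')\exp Y_2\in\CC^-z_2,\qquad Y_2\in\fg^+,\quad|Y_2|\le\varepsilon.
\]
Let $t_0$ be the midpoint and $\ell$ the half-length of $[a',b']$. The points $p=\exp(\rme^{\ell\DC}Y_1)$ and $q=\exp(\rme^{-\ell\DC}Y_2)$ are at distance at most $2C_0\varepsilon\rme^{-\mu'\ell}\le\delta$. Let $w=p\exp U=q\exp U'$ be given by (\ref{local}), and put
\[
h(t):=g(t)\varphi_{t-t_0}(w).
\]
By (\ref{equiv}) this is an orbit with control $u$. Moreover,
\begin{equation}\label{two}
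\begin{aligned}
\varphi_{t-t_0}(w)&=\exp(\rme^{(t-a')\DC}Y_1)\exp(\rme^{(t-t_0)\DC}U)\\
&=\exp(\rme^{(t-b')\DC}Y_2)\exp(\rme^{(t-t_0)\DC}U').
\end{aligned}
\end{equation}
By Proposition \ref{translates}(1), the first expression gives $h(a')\in(\inner\CC^+)z_1$ and the second gives $h(b')\in\CC^-z_2$. By invariance and Proposition \ref{translates}(2),
\[
h(t)\in(\inner\CC^+)z_1\cap\CC^-z_2=(\inner\CC)z_1,\qquad t\in[a',b'].
\]
For $a'\le t\le t_0$, the first expression in (\ref{two}) yields
\[
\varrho(g(t),h(t))\le C_0\varepsilon\rme^{-\mu(t-a')}+2C_0^2C_1\varepsilon\rme^{-\mu\ell}\le\rme^{-\mu(t-a')}.
\]
For $t_0\le t\le b'$, the second yields the bound $\rme^{-\mu(b'-t)}$ in the same way.

2. By (\ref{slow}) there are times $a_n,b_n$ with $a_n'\to-\infty$ and $b_n'\to+\infty$. Item 1 gives $z_n\in G^c$ such that $\varrho(g(t),\overline{\CC}z_n)\to0$ for every $t$. By Proposition \ref{translates}(3), the sets $\overline{\CC}z_n$ are eventually all equal, and this closed set contains the orbit.

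For the converse, let $\lambda\in\SC^+\cap\Gamma$ and $x\in\inner\CC$. Since $\CC\lambda\subset\CC^+$, the set $\AC(x)$ meets $\inner(\CC\lambda)$. By the LARC, $x\lambda\in\AC(x)$, and both $x$ and $x\lambda$ lie on periodic orbits. Concatenation gives a bounded orbit through $x$ and $x\lambda$. It lies in some $\overline{\CC}g$, so $y=xg^{-1}$ satisfies $y,y\lambda\in\overline{\CC}$.

Let $j$ and $V^0$ be given by Lemma \ref{semigroup} for $\SC^+$. They do not depend on $\lambda$. The set $y\lambda V^0G^+G^-$ is a neighborhood of $y\lambda$, so it meets $\CC^-$. As $G^-\subset\SC^-$, the set $y\lambda V^0G^+$ also meets $\CC^-$. But this set is contained in $\CC^+\lambda\lambda_0^{-j}$, which is closed and positively invariant. Hence $\CC^+\subset\CC^+\lambda\lambda_0^{-j}$. We have shown that
\[
\lambda\in\SC^+\cap\Gamma\quad\Longrightarrow\quad\lambda^{-1}\lambda_0^j\in\SC^+.
\]
Applying this to $\lambda\lambda_0^j\in\SC^+\cap\Gamma$ gives $\lambda^{-1}\in\SC^+$. By Lemma \ref{Spm}, $\CC$ is $\Gamma$-isolated.
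\end{proof}

\begin{remark}
Translates cannot be avoided. On semisimple groups, a LCS satisfying the LARC may have several control sets with nonempty interior \cite{ADJZ}, and each of them has periodic orbits in its interior. The translate $\CC z$ is itself a control set whenever $\XC(z)=0$. We do not claim this for every $z\in G^c$.
\end{remark}

\subsection{Consequences of the main result}

We first determine the groups on which the hypothesis of Theorem \ref{main} is automatic. They include all groups for which $G/R$ has finite center, since $M$ is then compact.

\begin{theorem}\label{groups}
For a connected Lie group $G$ the following are equivalent:
\begin{enumerate}
\item $M$ has finitely many connected components;
\item every control set with nonempty interior of every LCS on $G$ is $\Gamma$-isolated;
\item for every LCS on $G$ and every control set $\CC$ with nonempty interior, each bounded orbit lies in a right translate of $\overline{\CC}$.
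\end{enumerate}
In this case there are at most $[M:M_0]$ distinct sets $\overline{\CC}z$, $z\in G^c$.
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Let $\lambda\in\SC^+\cap\Gamma$. Since $\pi(\lambda)\in M$, by (\ref{MA}) there is $n\ge1$ with $\pi(\lambda^n)\in\pi(B)$. Then $\lambda^n\in B(G^c\cap R)=B$, and so $\lambda^{-1}=\lambda^{n-1}\lambda^{-n}\in\SC^+$. The number of translates is at most $[G^c:G^0]=[Z_H:(Z_H)_0]\le[M:M_0]$.

$2\Rightarrow3$ follows from Theorem \ref{main}.

$3\Rightarrow1$. Suppose that $M/M_0$ is infinite. It is the deck group of the connected regular covering $\hat G/P_0\to\hat G/P$. The Bruhat cells make $\hat G/P$ a CW complex with one vertex. Its closed $1$-cells are circles $P_\alpha/P$, where $\alpha$ is a simple restricted root of multiplicity one and $P_\alpha\supset P$ is the associated parabolic subgroup \cite{DKV,Wi}. The classes of these circles therefore generate $M/M_0$. The center of this group has finite index, so by Schur's theorem its commutator subgroup is finite. Since the group is infinite, one of the generators has infinite order. Fix the corresponding root $\alpha$.

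Take an $\mathfrak{sl}_2$-triple $(E,J,F)$ in $\fl$, with $E$ and $F$ in the root spaces of $\alpha$ and $-\alpha$. Take $H\in\fa$ on which $\alpha$ vanishes and the other simple roots are positive. Consider the LCS with $\varphi_t=C_{\exp tX}$ for $X=H+E$, whose control vectors form a basis of $\fg$, and with $\Omega$ the ball of radius $\eta$. It satisfies the LARC and has a control set $\CC$ with $e\in\inner\CC$. By Lemmas \ref{semigroup} and \ref{Spm}, $\lambda_0\in\SC^+$. We show that $\lambda_0^{-1}\notin\CC^+$ for small $\eta$. Then $\CC$ is not $\Gamma$-isolated, and item 3 fails by Theorem \ref{main}.

Let $o$ be the origin of $\hat G/P_0$. The group $k(\R)$ is transitive on the circle $P_\alpha/P$. By the choice of $\alpha$, the map $\vartheta\mapsto k(\vartheta)o$ is then a closed embedding of $\R$. Since $P_\alpha=Z_H\hat G^+$, the map
\[
(Y,\vartheta)\in\hat\fg^-\times\R\ \longmapsto\ \exp(Y)k(\vartheta)o
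\]
is a diffeomorphism onto an open set. As $\exp(tX)$ fixes $o$, the system projects to $\hat G/P_0$, where its drift generates the left action of $\exp tX$. In our coordinates the drift is
\[
\dot Y=[X,Y],\qquad\dot\vartheta=\sin^2\vartheta.
\]
The eigenvalues of $\ad X$ on $\hat\fg^-$ have negative real parts, so there is an inner product with $\langle[X,Y],Y\rangle<0$ for $Y\ne0$. The set
\[
\Lambda=\{(Y,\vartheta):\ \langle Y,Y\rangle\le1,\ \vartheta\ge-\pi/2\}
\]
is closed in $\hat G/P_0$, being the image of a closed half-line under a compact subset of $\hat G$. The drift points strictly inwards, uniformly, along both faces of $\Lambda$. The control vector fields are $2\pi$-periodic in $\vartheta$, because $\lambda_0$ is central, and hence bounded on $\Lambda$. So $\Lambda$ is positively invariant for small $\eta$, and it contains the projection of $\CC^+=\overline{\AC(e)}$. But $\lambda_0^{-1}$ projects to $(0,-2\pi)\notin\Lambda$.
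\end{proof}

The next corollary contains the main theorem of \cite{ADS}.

\begin{corollary}\label{connected}
If $M$ is connected, then $\overline{\CC}$ contains every orbit satisfying (\ref{slow}), and in particular all bounded orbits. This is the case whenever $\CC$ is bounded.
\end{corollary}

\begin{proof}
The first assertion follows from Theorems \ref{main} and \ref{groups}. In any case $B\subset\SC^+\cap\SC^-$ by Lemma \ref{semigroup}, so $\CC B\subset\CC$. If $\CC$ is bounded, (\ref{MA}) forces $A$ to be trivial, and then $M=\hat G$ is connected.
\end{proof}

The group $M$ is connected when $G/R$ is trivial, compact, complex, or equal to $\mathrm{SO}_0(n,1)$ with $n\ge2$. It is also connected for the universal cover of $\mathrm{SU}(2,1)$, which has infinite center, because its flag manifold $S^3$ is simply connected.

For bounded $\CC$ with $e\in\inner\CC$, the {\bf lift}
\[
\LC(\CC):=\{(u,g)\in\UC\times G:\ \phi_{t,u}(g)\in\overline{\CC}\mbox{ for all }t\in\R\}
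\]
is identified in \cite{ADS} with the set of pairs having a bounded orbit. Without boundedness it is the closure of that set, under the assumptions below.

\begin{corollary}
Assume that $M$ is connected and that the LARC holds. Then $\LC(\CC)$ is the nonwandering set of $\Phi$. It is also the closure of the set of periodic points of $\Phi$, and the closure of the set of pairs with bounded orbit.
\end{corollary}

\begin{proof}
Here $\CC$ is $\Gamma$-isolated and $G^c=G^0$. Let $(u,y)$ be nonwandering. There are $y_n\to y$, $t_n\to\infty$ and $u_n\in\UC$ with $y_n'=\phi_{t_n,u_n}(y_n)\to y$. Lemma \ref{effective} gives a bounded sequence $Y_n\in\fg^-$ with $y_n\exp Y_n\in\CC^+$. The points $y_n'\exp(\rme^{t_n\DC}Y_n)\in\CC^+$ converge to $y$, so $y\in\CC^+$. Reversing time, $y\in\overline{\CC^-}$. By (\ref{local}), $y$ is a limit of points of $\CC^+\cap\CC^-=\CC$. As the nonwandering set is invariant, $(u,y)\in\LC(\CC)$.

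Now let $(u,y)\in\LC(\CC)$ and $T>0$. The sets $\phi_{-T,u}^{-1}(\inner\CC^+)$ and $\phi_{T,u}^{-1}(\CC^-)$ have $y$ in their closures, and they are right invariant under $G^{+,0}$ and $G^-$, respectively. By (\ref{local}) they have a common point $y_T$ with $\varrho(y_T,y)<1/T$. Then $\phi_{t,u}(y_T)\in\inner\CC$ for $|t|\le T$. By the LARC this piece of orbit can be closed up, which gives a periodic point $(u_T,y_T)$ with $u_T=u$ on $[-T,T]$. These points converge to $(u,y)$ as $T\to\infty$.

Finally, the nonwandering set is closed and contains the periodic points, periodic points have bounded orbits, and pairs with bounded orbit lie in $\LC(\CC)$ by Corollary \ref{connected}.
\end{proof}

The next example shows that the order of growth in (\ref{slow}) is optimal: the constant $1/\sigma$ cannot be replaced by $+\infty$.

\begin{example}
Let $G=\R^2$ with the product $(x,y)(x',y')=(x+x',y+\rme^xy')$, and consider the LCS
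\[
\dot x=u_1,\qquad\dot y=-y+u_1y+u_2,\qquad|u_1|,|u_2|\le1/2.
\]
It has a control set $\CC$ with $e\in\inner\CC$, contained in the positively invariant strip $|y|\le1$. Since $G$ is solvable, $\overline{\CC}G^c=\overline{\CC}$. The orbit $g(t)=(0,\rme^{-t})=(-t,0)(0,1)(t,0)$ satisfies $|g(t)|=O(1+|t|)$, and it lies outside $\overline{\CC}$ for $t<0$.
\end{example}

\subsection{The case of a compact central subgroup}

So far we have kept a control set with nonempty interior and dropped compactness. We now keep the compactness of $G^0$ assumed in \cite{ADS} and make no assumption on the control sets. The recurrence argument in the proof is Furstenberg's for compact group extensions \cite[Chapter 1]{Fu}.

\begin{theorem}\label{compact}
Let $\Sigma_G$ be any LCS whose central subgroup $G^0$ is compact. Then each bounded orbit of $\Sigma_G$ is contained in the closure of a control set.
\end{theorem}

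\begin{proof}
Since $A\subset\pi(G^0)$, the group $\hat G$ is compact. By Propositions \ref{known} and \ref{structure}, multiplication $G^-\times G^0\times G^+\to G$ is bijective, and hence a diffeomorphism. So $\{\varphi_t(w)\}_{t\in\R}$ is bounded if and only if $w\in G^0$. By (\ref{equiv}), the set $\mathcal{B}(u)$ of points with bounded orbit under $u$ is either empty or a coset $yG^0$.

It is not empty. This is shown in \cite{ADS} when the identity is interior to a control set, and we give a short proof for the general case. Enlarge the system by adding a basis of $\fg$ to the control vectors. The enlarged system has a control set $\CC_1$ with $e\in\inner\CC_1$, and such a control set is bounded when $G^0$ is compact \cite[Theorem 4.3]{CPP}. Since $G=G^{-,0}G^+$, equation (\ref{equiv}) provides, for each $n$, an orbit with control $u$ that is in $G^+\subset\CC_1^+$ at time $-n$ and in $G^{-,0}\subset\CC_1^-$ at time $n$. It lies in $\CC_1$ on $[-n,n]$, and a subsequence of these orbits converges to a bounded orbit.

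By concatenating longer and longer pieces of the members of a dense sequence in $\UC$, we obtain a control $v$ whose $\omega$-limit set under $\theta$ is all of $\UC$. Let $\Psi$ be the closure of $\{\varphi_t|_{G^0}\}$ in $\mathrm{Aut}(G^0)$. It is compact, because the identity component of $\mathrm{Aut}(G^0)$ consists of inner automorphisms.

We claim that $(v,x)$ is positively recurrent for every $x\in\mathcal{B}(v)$. Let $\mathcal{T}$ be the set of $(h,\chi)\in G^0\rtimes\Psi$ for which there are $t_n\to\infty$ with
\[
\Phi_{t_n}(v,x)\to(v,xh)\qquad\mbox{and}\qquad\varphi_{t_n}|_{G^0}\to\chi.
\]
This set is closed. It is nonempty by compactness, because the limit points of $\Phi_t(v,x)$ have bounded orbits. For such a sequence, (\ref{equiv}) gives $\Phi_{t_n}(v,xh')\to(v,xh\chi(h'))$ for all $h'\in G^0$, and a diagonal argument shows that $\mathcal{T}$ is a semigroup. A nonempty closed subsemigroup of a compact group contains the identity, which proves the claim. By recurrence, the semiorbit $\{\phi_{t,v}(x):t\ge0\}$ satisfies (i) and (ii), so it lies in a control set $\CC_x$.

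Finally, let $u\in\UC$, $y\in\mathcal{B}(u)$ and $x\in\mathcal{B}(v)$. Choose $t_n\to\infty$ such that $\Phi_{t_n}(v,x)$ converges to some $(u,y')$ and $\varphi_{t_n}|_{G^0}$ converges to some $\chi$. Then $y'\in\mathcal{B}(u)$, so $y=y'h$ with $h\in G^0$. The point $x'=x\chi^{-1}(h)\in\mathcal{B}(v)$ satisfies $\Phi_{t_n}(v,x')\to(u,y)$. Therefore
\[
\phi_{t,u}(y)=\lim_{n\to\infty}\phi_{t+t_n,v}(x')\in\overline{\CC_{x'}}\qquad\mbox{for all }t\in\R.
\]
\end{proof}

If neither the compactness of $G^0$ nor a control set with nonempty interior is assumed, the conclusion can fail, even under the LARC.

\begin{example}
Let $G=\R^3$ be the Heisenberg group, with product $(x,y,z)(x',y',z')=(x+x',y+y',z+z'+yx')$. The maps $\varphi_t(x,y,z)=(x,y+tx,z+tx^2/2)$ are automorphisms, and $\partial_x$ is right-invariant. Hence
\[
\dot x=u,\qquad\dot y=x,\qquad\dot z=x^2/2,\qquad|u|\le1,
\]
is a LCS, and it satisfies the LARC. The coordinate $z$ never decreases, so it is constant on the closure of each control set. An orbit for which $x(t)$ has compact support and does not vanish identically is bounded, but $z$ is not constant along it.
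\end{example}

\end{document}
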